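\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\Prob}[1]{\mathrm{Pr}\left\{#1\right\}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\CAP}{\mathrm{CAP}}
\newcommand{\MAYBE}{\mathtt{maybe}}
\newcommand{\NO}{\mathtt{no}}
\newcommand{\Sample}{\mathtt{Sample}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Compression for Quadratic Similarity Queries:\\ Polynomial-Time Schemes for Gaussian Data\\ Within $o(\sqrt n)$ Bits of the Optimum}
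\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the compression of i.i.d.\ Gaussian data for quadratic similarity queries without false negatives. The known optimality results rest on spherical codes with no efficient encoder, and the implementable scheme based on wrapped lattices has no optimality guarantee. We give a polynomial-time scheme whose probability of answering ``maybe'' is at most $1+O(1/n)$ times that of the best scheme of the same blocklength $n$, at any fixed positive rate and threshold. Its signatures are longer by only $O(n^{1/2-1/\log\log n})=o(\sqrt n)$ bits. In quasi-polynomial time the excess drops to $O(n^{1/3+\varepsilon})$ bits.

The main ingredient is an efficient spherical code that guarantees any fixed acute covering angle for every input and meets the volume bound up to the same excess. The method also gives polynomial-time lossy source codes that attain the dispersion, for finite-alphabet memoryless sources and for the Gaussian source under squared error. The codes are drawn at random once, and a draw is valid with probability at least $1-2^{-n}$. The degree of the polynomial running time is large.
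\end{abstract}

\section{Introduction}
\label{sec:intro}

A large database can be searched for entries close to a query by first scanning short signatures of the entries. If the scan never discards a true match, then only the surviving entries have to be retrieved. The signatures should be short, they should let few false matches survive, and it must be possible to compute them.

Identification from compressed data goes back to Ahlswede, Yang and Zhang \cite{ayz}. For Gaussian data and Euclidean distance, Ingber, Courtade and Weissman \cite{icw} found the minimal rate and the error exponent; discrete sources are treated in \cite{iw}. Steiner, Dempfle, Ingber and Weissman \cite{sdiw} turned to finite blocklengths. Their achievability bound uses the non-constructive sphere coverings of Dumer \cite{dumer}. Their implementable scheme uses the wrapped codes of Hamkins and Zeger \cite{hz}, and loses about one bit per dimension at $n=25$. They left open whether the implementable scheme has any optimality guarantee.

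The obstacle is a general one. In lossy compression at a fixed excess-distortion probability, the optimal length is $nR$ plus a dispersion term of order $\sqrt n$ \cite{ik,kv}. A code reproduces this term only if it wastes $o(\sqrt n)$ bits. Efficient codes that waste $o(n)$ bits are well known, among them sparse regression codes \cite{vst}, polar codes \cite{arikan,ku} and polar lattices \cite{lsl}. Large polarization kernels reduce the waste to $n^{1/2+\varepsilon}$, in channel coding \cite{fhmv,gry} and in lossy compression \cite{wang}. To our knowledge, no polynomial-time code with waste $o(\sqrt n)$ was known for the sphere, for the Gaussian source, or for the binary source with Hamming distortion.

In this paper we construct such codes. Theorem~\ref{th:sphere} gives a polynomial-time spherical code with any fixed acute covering angle whose length is within $O(n^{1/2-1/\log\log n})$ bits of the volume bound. Theorem~\ref{th:main} shows that, with this many extra bits, a shape-gain scheme for Gaussian data is essentially as reliable as the best identification system of a given positive rate. Theorem~\ref{th:lossy} is the corresponding result for lossy compression of finite-alphabet and Gaussian memoryless sources. These are results about computational complexity, and we do not claim that the codes are practical.

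The construction borrows several known ideas. Recursive linear transforms with successive sampling come from polar source coding \cite{ku} and its use for channel simulation \cite{sbpw}. Sampling subject to random linear constraints appears in \cite{yag,muramatsu}. The new step is to let consecutive stages of the recursion overlap in time, somewhat like the diagonal layers of \cite{foschini}. Combining $\ell$ blocks then multiplies the number of sequential steps by less than $\sqrt\ell$, and the waste is $O(\log n)$ bits per step.

The following subsections fix the setting and the notation. Section~\ref{sec:ach} describes the identification scheme, and Section~\ref{sec:conv} compares it with a converse. Section~\ref{sec:impl} constructs the spherical code. Section~\ref{sec:concl} concludes, and the longer proofs are in the appendices.

\subsection{Problem Setting}

Vectors $\bx,\by\in\mathbb R^n$ are \emph{$D$-similar} if $\norm{\bx-\by}^2\le nD$. Logarithms are to base $2$, and all maps are Borel.

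\begin{defn}[\cite{icw}]
An identification system consists of a signature assignment $Q$ from $\mathbb R^n$ to a finite set and a query function $g$ with values in $\{\NO,\MAYBE\}$. It is \emph{$D$-admissible} if $g(Q(\bx),\by)=\MAYBE$ for all $D$-similar $\bx,\by$.
\end{defn}

We write $\Prob{\MAYBE}$ for the probability that $g(Q(\bX),\bY)=\MAYBE$ when $\bX$ and $\bY$ are independent standard Gaussian vectors. Its infimum over all $D$-admissible systems with at most $2^{nR}$ signatures is $P^*(n,R,D)$.

Every result below holds in each of two regimes:
\begin{itemize}
\item[(P)] \emph{Efficient} means time $n^{O(1)}$, and $\delta_n\triangleq n^{1/2-1/\log\log n}$.
\item[(Q)] For a fixed $\varepsilon>0$, \emph{efficient} means time $2^{(\log n)^{O(1)}}$, and $\delta_n\triangleq n^{1/3+\varepsilon}$.
\end{itemize}

\begin{defn}
An \emph{efficient code} consists of an efficient randomized algorithm, which is run once and outputs a description, and of an efficient deterministic encoder and decoder, which read this description. With probability at least $1-2^{-n}$, the description has the claimed properties for all inputs simultaneously. Efficient identification systems are defined in the same way.
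\end{defn}

Real numbers are read to $O(\log n)$ binary places. Throughout, $n$ is sufficiently large. Constants in $O(\cdot)$ may depend on the parameters declared fixed, whereas $C,C_1,C_2$ are absolute, and $C$ may change from line to line.

\subsection{Geometry Basics}

For $\bu\ne0$, let $\CAP_r(\bu,\theta)$ be the set of vectors of norm $r$ at angle at most $\theta$ from $\bu$. Let $\Omega(\theta)$ be the fraction of the sphere that it occupies. For $\theta\le\pi/2$, a cap of the unit sphere lies in a ball of radius $\sin\theta$. Surface area is monotone on convex bodies, so
\begin{equation}
\Omega(\theta)\le\sin^{n-1}\theta. \label{eq:cap}
\end{equation}
Hence a code with covering angle $\theta$ needs at least $(n-1)\log(1/\sin\theta)$ bits.

We use L\'evy's isoperimetric inequality \cite{ledoux}: if a closed subset of the sphere has at least the measure of a cap, then for each $\alpha\ge0$ its closed angular $\alpha$-neighborhood has at least the measure of that of the cap.

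Let $\Gamma^D(A)$ be the set of vectors that are $D$-similar to some point of $A$. The genie-aided bound of \cite{sdiw} is
\begin{equation}
G_D(\theta)\triangleq\Prob{\bY\in\Gamma^D\big(\CAP_{\norm{\bX}}(\bu,\theta)\big)},
\end{equation}
which does not depend on $\bu$.

\subsection{Biased Bits and Random Hashes}

Consider a bit that equals $1$ with probability $p$, and put $y=(1-2p)^2$. We call the bit \emph{loose} if $y\le1/2$ and \emph{tight} otherwise. Its \emph{noisiness} is
\begin{equation}
\sigma(p)\triangleq\begin{cases}y,&\text{if the bit is loose,}\\ \sqrt{1-y},&\text{if the bit is tight.}\end{cases}
\end{equation}
Thus $0\le\sigma\le1$, and $\sigma$ vanishes both for fair and for deterministic bits. For a product law $P$ on $\{0,1\}^m$, we let $\sigma(P)$ be the sum over its bits. The \emph{information} $\imath$ of an outcome is minus the logarithm of its probability. A direct calculation gives
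\begin{equation}
\E\,2^{1-\imath}=1+\sigma\ \text{ for a loose bit},\qquad \E\,2^{\imath/2}=\sqrt{1+\sigma}\ \text{ for a tight bit}. \label{eq:mgf}
\end{equation}
We also fix the convex function $\phi(x)\triangleq\cosh(x/12)-1$.

A \emph{hash} is a uniformly random invertible $m\times m$ matrix $A$ over $\mathbb F_2$. Its first $a$ rows annihilate a given nonzero vector with probability at most $2^{-a}$. Let $W\sim P$ be independent of $A$. By the leftover hash lemma \cite{ill}, the total variation distance from uniform of the first $a$ bits of $AW$ is, on average over $A$, at most
\begin{equation}
P\{w:P(w)>2^{-a-k}\}+2^{-k/2-1}\qquad\text{for every }k\ge0. \label{eq:lhl}
\end{equation}

\section{Achievability}
\label{sec:ach}

\subsection{Proposed Scheme}

We keep the shape-gain structure of \cite{sdiw} and replace its shape quantizer by the following code.

\begin{theorem}[Efficient Spherical Codes]\label{th:sphere}
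Fix $0<\theta_-<\theta_+<\pi/2$. For every $\theta\in[\theta_-,\theta_+]$ there is an efficient code with
\begin{equation}
n\log\frac1{\sin\theta}+O(\delta_n)
\end{equation}
bits that maps every unit vector of $\mathbb R^n$ to a codeword at angle at most $\theta$ from it.
\end{theorem}

\textit{Proof:} See Section~\ref{sec:angle}.\hfill$\blacksquare$

Put $\eta=n^{-2}$. If $\norm{\bx}$ exceeds $n$ (tested to accuracy $1$), the signature is an erasure symbol, to which every query is answered $\MAYBE$. Otherwise the signature consists of a gain $\hat r$ within $\eta$ of $\norm{\bx}$ and the index of a codeword $\bu$ for the shape $\bx/\norm{\bx}$. When $\hat r=0$, any codeword will do. The gain takes $O(\log n)$ bits.

For a query $\by$, we compute the distance from $\by$ to $\CAP_{\hat r}(\bu,\theta)$. Its square is
\[
\norm{\by}^2+\hat r^2-2\hat r\norm{\by}\cos\big(\max\{\angle(\by,\bu)-\theta,0\}\big).
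\]
We answer $\MAYBE$ if the distance is at most $\sqrt{nD}+\eta$, and $\NO$ if it exceeds $\sqrt{nD}+2\eta$. Either answer is allowed in between, so finite precision suffices. Since $\bx$ is within $\eta$ of the cap, the system is $D$-admissible.

\subsection{Analysis of the Proposed Scheme}

\begin{prop}\label{prop:ach}
For fixed $D>0$, this scheme has $\Prob{\MAYBE}\le(1+O(1/n))\,G_D(\theta)$.
\end{prop}

\textit{Proof:} Define $D'$ by $\sqrt{nD'}=\sqrt{nD}+3\eta$. Unless the signature is an erasure, the answer $\MAYBE$ implies $\bY\in\Gamma^{D'}(\CAP_{\norm{\bX}}(\bu,\theta))$. As $\bY$ is isotropic and independent of $\bX$, this event has probability $G_{D'}(\theta)$.

Let $\gamma=\sqrt{D/D'}<1$. Then $G_{D'}(\theta)$ is the probability of the event defining $G_D(\theta)$ for the pair $(\gamma\bX,\gamma\bY)$. The density of this pair is at most $\gamma^{-2n}=1+O(n^{-3/2})$ times that of $(\bX,\bY)$. Finally, an erasure has probability at most $e^{-n^2/8}$. This is negligible, because $G_D(\theta)\ge\Pr\{\norm{\bX-\bY}^2\le nD\}\ge e^{-O(n)}$.\hfill$\blacksquare$

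\section{Converse}
\label{sec:conv}

\subsection{A Lower Bound}

The next bound is the isoperimetric argument of \cite{icw,sdiw}, applied separately on each sphere.

\begin{prop}\label{prop:conv}
For every $\theta\in(0,\pi/2)$, we have $P^*(n,R,D)\ge\big(1-2^{nR}\,\Omega(\theta)\big)G_D(\theta)$.
\end{prop}

\textit{Proof:} Condition on $\norm{\bX}=r$ and $\norm{\bY}=r'$. If $|r-r'|>\sqrt{nD}$, these radii contribute nothing to $G_D(\theta)$. Otherwise there is an $\alpha\in[0,\pi]$ such that vectors with these norms are $D$-similar exactly when their angle is at most $\alpha$.

The signatures partition the sphere of radius $r$ into at most $2^{nR}$ cells. With probability at least $1-2^{nR}\Omega(\theta)$, the cell of $\bX$ occupies a fraction larger than $\Omega(\theta)$. Such a cell has a closed subset of fraction at least $\Omega(\theta)$. An admissible system answers $\MAYBE$ whenever $\bY$ is within angle $\alpha$ of that subset. By L\'evy's inequality, this is at least as likely as $\bY\in\Gamma^D(\CAP_r(\bu,\theta))$. Averaging over $r$ and $r'$ proves the claim.\hfill$\blacksquare$

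\subsection{Comparison of the Bounds}

\begin{theorem}[Finite Blocklength Optimality]\label{th:main}
Fix $D>0$ and $0<R_-<R_+$. For every $R\in[R_-,R_+]$ there is an efficient $D$-admissible identification system with signatures of $nR+O(\delta_n)$ bits and
\begin{equation}
\Prob{\MAYBE}\le\big(1+O(1/n)\big)\,P^*(n,R,D).
\end{equation}
Its signature assignment does not depend on $D$.
\end{theorem}

\textit{Proof:} Choose $\theta$ with $1/(2n)\le2^{nR}\sin^{n-1}\theta\le1/n$. Then $\theta$ stays in a compact subset of $(0,\pi/2)$, and $n\log(1/\sin\theta)=nR+O(\log n)$. By \eqref{eq:cap} and Proposition~\ref{prop:conv}, $P^*(n,R,D)\ge(1-1/n)G_D(\theta)$. Now apply Theorem~\ref{th:sphere} and Proposition~\ref{prop:ach}.\hfill$\blacksquare$

\noindent\textit{Remark 1:} The comparison is multiplicative and uniform in $R$. It therefore applies both when $P^*$ is exponentially small and when $R$ is within $O(1/\sqrt n)$ of the identification rate.

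\section{Efficient Implementation of a Spherical Code}
\label{sec:impl}

\subsection{Introduction}

We obtain the code from a protocol that simulates a memoryless test channel.

\begin{theorem}[Efficient Channel Simulation]\label{th:sim}
Fix $\kappa\ge1$. Let $P_{XZ}$ be a law on $\mathcal X\times\{0,1\}^b$, with $b\ge1$ and $|\mathcal X|,2^b\le n^\kappa$. The law may depend on $n$, and we assume that its entries can be computed to $O(\log n)$ places in polynomial time. There is an efficient protocol with shared randomness in which the encoder observes $\bX\sim P_X^n$ and sends a self-delimiting message, and the decoder outputs $\bZ$, such that:
\begin{enumerate}
\item the law of $(\bX,\bZ)$ is within total variation distance $n^{-\kappa}$ of $P_{XZ}^n$;
\item with probability at least $1-n^{-\kappa}$, the length of the message is at most
\begin{equation}
\sum_{i=1}^n\log\big(2^bP_{Z|X}(Z_i|X_i)\big)+\delta_n. \label{eq:length}
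\end{equation}
\end{enumerate}
\end{theorem}

The idea of the proof is as follows. Suppose that a word $W$ must be drawn from a law known only to the encoder. The bits of its hash, read in order, are first nearly fair and then nearly determined. The switch occurs near position $\imath(W)$. Fair bits can be taken from the shared randomness and cost nothing. But the decoder does not know where the switch is, and announcing it for every short word is too expensive. The bits are therefore passed to a further level of the recursion, one per time step.

A polar-type recursion finishes one word before it starts the next. We start the next word much earlier, because its first bits are nearly fair for typical values of the previous word. The delay then has to cover only the \emph{difference} between two consecutive switch positions. The overlap also makes the information per time step vary slowly, which keeps these differences small at the next level.

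There are two integer parameters: a precision $L\ge2$ and a search budget $K\ge2L$. The delay between words is
\begin{equation}
\lambda\triangleq\big\lceil30\sqrt{KL}\,\big\rceil .
\end{equation}

\subsection{Sampling One Word}

We first show that the switch is sharp, however noisy the word may be.

\begin{prop}\label{prop:switch}
Let $W$ have an arbitrary law on $\{0,1\}^m$, let $A$ be an independent hash, and put $U=AW$. Let $p_j$ be the conditional probability of $U_j=1$ given $A,U_1,\dots,U_{j-1}$, and let $\imath_j$ be the conditional information of $U_j$. There is a random index $\rho\in\{0,\dots,m\}$ with
\begin{equation}
\E\sum_{j=1}^m\Big[\sigma(p_j)+\phi\big(3(\imath_j-\ind\{j\le\rho\})\big)\Big]\le C .
\end{equation}
\end{prop}

\textit{Proof:} See Appendix~\ref{app:switch}.\hfill$\blacksquare$

The routine $\Sample(P,A,a)$ takes a product law $P$ on $\{0,1\}^m$, a hash $A$ and an integer $a$. It generates a string $U$ whose first $a$ bits are fair, and it returns the word $A^{-1}U$ and a stopping index $d$. Let $F$ be the set of loose positions of $P$. Let $\cT$ be the set of words whose restriction to the tight positions has probability at least $2^{-4K}$.
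\begin{enumerate}
\item Put $a'=\max\{a,\,|F|-5K,\,0\}$. Draw $U_j$ as a fair bit for $j\le\min\{a',m\}$.
\item Give up if $a'>m$, or if the first $a'$ rows of $A$ annihilate more than $2^{6K}$ words supported on $F$, or if no word of $\cT$ is consistent with the bits drawn. In that case put $d=a'$ and set the remaining bits of $U$ to zero.
\item Otherwise, for $j=a',a'+1,\dots$, condition $P$ on $\cT$ and on the first $j$ bits of the hash. If the resulting law gives mass at least $1-2^{-L}$ to one word $w$, put $d=j$ and $U=Aw$, and stop. If not, draw $U_{j+1}$ according to this law and continue.
\end{enumerate}

The set $\cT$ has at most $2^{4K}$ patterns on the tight positions, and they can be listed one position at a time. For each pattern, Gaussian elimination lists the at most $2^{6K}$ consistent words. So the routine always takes $2^{O(K)}m^{O(1)}$ arithmetic operations. For $a'<j\le d$, we write $p_j$ for the probability with which it draws $U_j=1$, and $\imath_j$ for the information of the value drawn.

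\begin{prop}\label{prop:sample}
Suppose that $\sigma(P)\le K$, and put $\zeta=P\{w:\imath(w)<a+2L\}$. A run of $\Sample(P,A,a)$ can be coupled with a word $W\sim P$ independent of $A$ so that the following holds. There is an event $\cE$ with $\Prob{\cE^c}\le2\zeta+C2^{-L}$ on which the routine returns $W$, and
\begin{equation}
\imath(W)\ge a+2L,\qquad a'\le d\le\min\{m,\ \imath(W)+2L+1\}. \label{eq:stop}
\end{equation}
Moreover, there is a random index $\rho\in[a',d]$ with
\begin{equation}
\E\Big[\ind_{\cE}\sum_{a'<j\le d}\Big(\sigma(p_j)+\phi\big(3(\imath_j-\ind\{j\le\rho\})\big)\Big)\Big]\le C. \label{eq:wordcost}
\end{equation}
\end{prop}

\textit{Proof:} See Appendix~\ref{app:sample}.\hfill$\blacksquare$

\subsection{Overlapping the Words}

In this subsection, $P_{XZ}$ has dyadic entries with $O(\log n)$ bits. A \emph{staircase law} on binary strings is a product law in which some initial bits are deterministic, at most one further bit has an arbitrary bias, and all later bits are fair.

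\begin{defn}
Let $\bX\sim P_X^N$, and let $\omega$ be shared randomness independent of $\bX$. A \emph{stream} of horizon $H$ for $N$ letters consists of a layout and a sampling rule.

The \emph{layout} depends only on $\omega$. It is an invertible linear map from $\bZ\in\{0,1\}^{Nb}$ to a list of strings: a head, symbols $V_1,\dots,V_H$, and a tail. It also specifies integers $\beta_\tau$ for $\tau\in\mathbb Z$. These equal a nonrandom constant for $\tau\le0$ and vanish for $\tau>H$.

The \emph{sampling rule} depends on $\omega$ and $\bX$. The head is uniform. Given the head and the earlier symbols, $V_\tau$ has a staircase law $\mu_\tau$. The tail is determined by the head and the symbols.
\end{defn}

We regard $V_\tau$ as empty for $\tau\notin[1,H]$. The \emph{profile} and the \emph{cost} of a stream are
\begin{equation}
\Pi_\tau\triangleq\beta_\tau-\log\mu_\tau(V_\tau),\qquad
\Phi\triangleq\sum_{\tau\in\mathbb Z}\big[\sigma(\mu_\tau)+\phi(\Pi_\tau-\Pi_{\tau-1})\big].
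\end{equation}
Let $\mu$ be the law of $\bZ$ produced by the sampling rule, given $\omega$ and $\bX$. The stream is \emph{$\epsilon$-good} if
\begin{equation}
\E\,\TV\big(\mu,\ P_{Z|X}^N(\cdot|\bX)\big)\le\epsilon
\qquad\text{and}\qquad
\E[\ind_{\cG}\,\Phi]\le C_1H/\lambda \label{eq:good}
\end{equation}
for some event $\cG$ of probability at least $1-\epsilon$, possibly on an enlarged probability space. The absolute constant $C_1$ is fixed in Appendix~\ref{app:merge}.

The \emph{one-letter stream} has horizon $\lambda b$ and $\beta\equiv0$. Its first $b$ symbols are the bits of $Z$, drawn from $P_{Z|X}$ by the chain rule. All its other strings are empty.

We now merge
\begin{equation}
\ell\triangleq\big\lfloor K\lambda/(4C_1)\big\rfloor
\end{equation}
independent copies of a stream of horizon $H$, called the \emph{children}, into one stream of horizon $H'=4\lambda H$.

\subsubsection{Words}
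Delay child $i$ by a shared random amount $o_i$, uniform on $\{0,\dots,H-1\}$. Put $T=2H$. For $1\le t\le T$, let $W_t$ be the concatenation of the symbols $V^i_{t-o_i}$ over $i$. Given the children's heads and $W_1,\dots,W_{t-1}$, their sampling rules prescribe a product law $P_t$ for $W_t$. If a word of probability zero ever occurs, we let all later $P_t$ be point masses at zero, and we set the children's tails to zero.

\subsubsection{Forecast}
The shared randomness also contains $\ell$ further independent copies of the stream, complete with simulated inputs, samples and delays $\bar o_i$. Let $\bar\Pi^i$ be their profiles. They serve only to forecast the information of $W_t$, through
\begin{equation}
h_t\triangleq\Big\lfloor\sum_i\bar\Pi^i_{t-\bar o_i}\Big\rfloor-\sum_i\beta^i_{t-o_i}-\lambda t. \label{eq:h}
\end{equation}

\subsubsection{Layout}
Let $A_1,\dots,A_T$ be independent shared hashes, and put $U_t=A_tW_t$. Bit $j$ of $U_t$ is assigned the \emph{time} $j-h_t$. For $1\le\tau\le H'$, the new symbol $V'_\tau$ consists of the bits with time $\tau$, in order of increasing $t$. The new head consists of the children's heads and the bits with time at most $0$. The new tail consists of the children's tails and the bits with time above $H'$.

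We put $\beta'_\tau=T$ for $\tau\le0$. For $1\le\tau\le H'$, we put $\beta'_\tau=|\{t:\tau+h_t\le0\}|$, which is the number of words that have not yet begun.

\subsubsection{Sampling Rule}
Draw the children's heads uniformly and put $s_0=0$. For $t=1,\dots,T$, generate $U_t$ and $W_t$ by $\Sample(P_t,A_t,a_t)$, where
\begin{equation}
a_t\triangleq s_{t-1}+1+h_t,\qquad s_t\triangleq d_t-h_t, \label{eq:as}
\end{equation}
and $d_t$ is the stopping index returned. If $s_T>H'$, overwrite the new tail by zeros.

To see that this defines a stream, note that $0=s_0<s_1<\dots<s_T$. The bits of $U_t$ are fair up to time $s_{t-1}+1$, so the head is uniform. The words $W_1,\dots,W_t$, and the fact that the routine has stopped for them, are determined by the head and the bits up to time $s_t$. Hence each bit of positive time is drawn with a probability that depends only on the head and on bits of strictly earlier times. The same joint law therefore results if the bits are drawn in order of time.

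At time $\tau$, let $t$ be the first index with $s_t\ge\tau$. The bits of earlier words are deterministic, and those of later words are fair. If there is no such $t$, all bits are deterministic. So $V'_\tau$ has a staircase law. Finally, the head and the symbols determine whether $s_T\le H'$, and in either case they determine the tail.

\begin{prop}\label{prop:merge}
If $C_1$ is a large enough absolute constant, then the one-letter stream is $0$-good. Furthermore, merging an $\epsilon$-good stream of horizon $H$ gives an $\epsilon'$-good stream, where $\epsilon'=7\ell\epsilon+CH2^{-L}$.
\end{prop}

\textit{Proof:} See Appendix~\ref{app:merge}.\hfill$\blacksquare$

\subsection{Encoding Process}

\textit{Proof of Theorem~\ref{th:sim}:} Put $L=\lceil(\kappa+5)\log n\rceil$. We build the streams for a dyadic approximation of $P_{XZ}$ within total variation distance $n^{-\kappa-3}$. In both regimes, $K$ will be polylogarithmic in $n$.

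After $k$ merges we have a stream for $\ell^k$ letters with horizon $H_k=\lambda b(4\lambda)^k$. Let $r=\lfloor\log n/\log\ell\rfloor$. Writing $n$ in base $\ell$, we split the input into at most $(r+1)\ell$ blocks whose sizes are powers of $\ell$, and we use an independent stream for each. The sum of their horizons satisfies
\begin{equation}
H_{\rm tot}\le n^{\gamma}(\log n)^{O(1)},\qquad \gamma\triangleq\frac{\log(4\lambda)}{\log\ell}.
\end{equation}

In regime (P), take $K=C_2L$. The ratio $\ell/(4\lambda)^2$ is at least an absolute constant times $\sqrt{K/L}$, so it exceeds $2^8$ if $C_2$ is large. Then $\gamma\le1/2-4/\log\ell$, where $\log\ell=2\log\log n+O(1)$. In regime (Q), take $K=L^\nu$ for a large fixed integer $\nu$. Then $\gamma$ tends to $(\nu+1)/(3\nu+1)$, which is below $1/3+\varepsilon$. In both regimes,
\begin{equation}
H_{\rm tot}\log n=o(\delta_n). \label{eq:steps}
\end{equation}

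By Proposition~\ref{prop:merge}, each of the streams is $\epsilon$-good with $\epsilon\le Cr(7\ell)^rH_r2^{-L}\le n^32^{-L}$. Let $\mu$ now denote the law of the whole output $\bZ$. Adding the errors of all blocks and of the dyadic approximation, we get
\begin{equation}
\E\,\TV\big(\mu,\ P_{Z|X}^n(\cdot|\bX)\big)=O(n^{-\kappa-1}). \label{eq:tv}
\end{equation}
This gives the first claim.

The encoder runs the sampling rules. It reads the heads, and the fair part of each symbol, from a further shared uniform string of $nb$ bits. For each symbol it sends the number of remaining bits, at a cost of $O(\log n)$, followed by those bits. It also sends the tails. The decoder knows the layouts, so it can parse the message and invert the linear maps. If $f$ bits were read from the shared string, the message has length $nb-f+O(H_{\rm tot}\log n)$.

Each symbol has at most one bit that is neither deterministic nor read from the shared string. So $\mu(\bZ)=2^{-f}q$, where $q$ is a product of at most $H_{\rm tot}$ conditional probabilities of single bits. Successive conditioning gives $\E[1/q]\le2^{H_{\rm tot}}$. Except with probability $2^{-L}$, we thus have
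\[
-f\le\log\mu(\bZ)+H_{\rm tot}+L .
\]
The event $\mu(\bZ)>2P^n_{Z|X}(\bZ|\bX)$ has probability at most twice the left side of \eqref{eq:tv}. Together with \eqref{eq:steps}, this proves \eqref{eq:length}.

It remains to bound the running time. Including the forecasts, the recursion tree of a block has at most $(2\ell)^r\le n^2$ leaves. Each node calls $\Sample$ at most $n$ times. It asks each child for one law per step, because a word is decided before the law of the next word is needed.

The arithmetic can be exact. A law $P_t$ has at most $\ell$ bits that are neither fair nor deterministic. If their probabilities are ratios of $B$-bit integers, then those computed by $\Sample$ are ratios of integers with $\ell B+O(K)$ bits. All numbers therefore have $n(\log n)^{O(1)}$ bits. Approximating each random draw with polynomially many fair bits changes all probabilities negligibly. The total time is $2^{O(K)}n^{O(1)}$.\hfill$\blacksquare$

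\noindent\textit{Remark 2:} Once the shared randomness is fixed, the layouts can be stored. The decoder then only multiplies by a binary matrix. All the searching is done when the code is drawn and when a vector is encoded, and none is done at query time.

\subsection{Maximum Covering Angle}
\label{sec:angle}

\textit{Proof of Theorem~\ref{th:sphere}:} Write $s=\sin\theta$ and $c=\cos\theta$. Let $\bB$ and $\bN$ be independent standard Gaussian vectors, and put $\bX=c\bB+s\bN$. The information density of the pair $(\bX,\bB)$ is
\[
J=n\log\frac1s+\frac{\log e}2\big(\norm{\bX}^2-\norm{\bN}^2\big).
\]
The difference $\norm{\bX}^2-\norm{\bN}^2$ is the inner product of the independent Gaussian vectors $\bX-\bN$ and $\bX+\bN$. Conditioning on one of them shows that it lies in $[1,2]$ with probability at least $c_0/\sqrt n$, where $c_0>0$ depends only on $\theta_\pm$. On this event $J\le n\log(1/s)+2$. If also $\norm{\bX}^2\le2n$, then $\norm{\bX-c\bB}\le s\norm{\bX}(1-1/(4n))$, and so $\angle(\bX,\bB)\le\theta-s/(4n)$.

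We next discretize. Put $b=\lceil20\log n\rceil$, and split $\mathbb R$ into $2^b$ intervals of equal Gaussian measure. Let $[\cdot]$ denote the index of the interval and $v(\cdot)$ a rational point in it, both applied coordinatewise. The intervals meeting $[-\sqrt{8\ln n},\sqrt{8\ln n}]$ have length $O(n^{-16})$. So, except with probability $O(n^{-2})$, replacing $\bX$ and $\bB$ by $v([\bX])$ and $v([\bB])$ moves their directions by less than $n^{-3}$.

Let $J'$ be the information density of $([\bX],[\bB])$. As $[\bB]$ is uniform, $J'$ is the sum in \eqref{eq:length} for this pair. A change of measure gives $\E\,2^{J'-J}=1$, so $J'\le J+2\log n$ except with probability $n^{-2}$.

Apply Theorem~\ref{th:sim} to the law of $([X_1],[B_1])$, with $\kappa=21$ and input $[\bX]$. With probability at least $c_0/(2\sqrt n)$, the output satisfies $\angle(\bX,v(\bZ))\le\theta-s/(5n)$ and the message has at most
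\[
k\triangleq\big\lceil n\log(1/s)+\delta_n+2\log n+2\big\rceil
\]
bits.

We now pass to arbitrary inputs by the elimination technique of \cite{ahlswede}. Rounding a unit vector to the grid $n^{-3}\mathbb Z^n$ changes its direction by less than $n^{-2}$ and leaves $2^{O(n\log n)}$ possible directions. Fix one of them, as a unit vector $\bx$.

A \emph{trial} consists of a Haar orthogonal matrix $O$, an independent $\chi$-distributed gain $\varrho$ with $n$ degrees of freedom, and all the randomness of the protocol. The vector $\varrho O\bx$ is standard Gaussian. We run the protocol on $[\varrho O\bx]$ and take $O^Tv(\bZ)$ as the codeword. Computing $\varrho$, $O$ and $\bx$ to accuracy $n^{-50}$ changes the input of the protocol with probability $o(n^{-2})$. When the input is unchanged, the direction of the codeword moves by $o(n^{-2})$. So with probability at least $c_0/(3\sqrt n)$, the trial yields a message of at most $k$ bits and a codeword within angle $\theta-3n^{-2}$ of $\bx$.

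The description of the code consists of $n^2$ independent trials. They all fail for some rounded direction with probability at most $2^{O(n\log n)}e^{-c_0n^{3/2}/3}\le2^{-n}$. The encoder runs the trials and computes each angle to accuracy $n^{-2}$. It selects the first trial whose message has at most $k$ bits and whose computed angle is at most $\theta-2n^{-2}$. It sends the number of this trial and the message, padded to $k$ bits.\hfill$\blacksquare$

\noindent\textit{Remark 3:} The encoder checks its own result. If it sends the erasure symbol when no trial succeeds, the system of Section~\ref{sec:ach} is admissible even for an unlucky description.

\subsection{Consequences for Lossy Source Coding}

\begin{theorem}[Efficient Codes Attaining the Dispersion]\label{th:lossy}
\leavevmode
\begin{enumerate}
\item Fix finite source and reproduction alphabets $\mathcal X,\mathcal Z$, a rational per-letter distortion measure and a rational distortion level. Suppose that, for a memoryless source, some code with $M$ words has excess-distortion probability $\epsilon$. Then an efficient code with $\log M+O(\delta_n)$ bits has excess-distortion probability at most $\epsilon/(1-1/n)$.
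\item Fix $\Delta,\epsilon\in(0,1)$, and let $z_\epsilon$ be the upper $\epsilon$-quantile of the standard normal law. For the standard Gaussian source, there is an efficient code with
\[
\frac n2\log\frac1\Delta+\sqrt{\frac n2}\,z_\epsilon\log e+O(\delta_n)
\]
bits whose squared error exceeds $n\Delta$ with probability at most $\epsilon$.
\end{enumerate}
\end{theorem}

The first two terms in part 2) are those of the optimal code \cite{ik,kv}.

\textit{Proof:} 1) Let $P_{XZ}$ be a joint $n$-type with mutual information $I$. We first build an efficient code with $nI+O(\delta_n)$ bits that maps each sequence of type $P_X$ to a sequence having joint type $P_{XZ}$ with it.

Put $b=\lceil3\log n\rceil$. Give each letter $z$ its own set of $\lfloor2^bP_Z(z)\rfloor$ labels in $\{0,1\}^b$, and apply Theorem~\ref{th:sim} to $X$ and a uniform label of $Z$. When the joint type is exactly $P_{XZ}$, the sum in \eqref{eq:length} is $nI+o(1)$. Under $P_{XZ}^n$ this happens with probability at least $(n+1)^{-|\mathcal X||\mathcal Z|}$ \cite{ck}. For large fixed $\kappa$, the protocol therefore succeeds with at least half this probability, also when its input is conditioned to have type $P_X$. A random permutation turns any sequence of that type into such an input. As in Section~\ref{sec:angle}, $n^{|\mathcal X||\mathcal Z|+2}$ trials serve all sequences. We store such a code for every joint type.

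Call a source type \emph{feasible} if it extends to a joint type that meets the distortion level and has $nI\le\log M+(|\mathcal X||\mathcal Z|+|\mathcal X|+1)\log(n+1)$. For a feasible type, the encoder names such a joint type and uses its code.

For an infeasible type, one reproduction word covers at most $(n+1)^{|\mathcal X||\mathcal Z|}\max2^{nH(X|Z)}$ sequences, where the maximum is over the extensions that meet the distortion level. The type class has at least $(n+1)^{-|\mathcal X|}2^{nH(X)}$ elements \cite{ck}. So any $M$ words cover at most a fraction $1/n$ of it. Infeasible types thus have total probability at most $\epsilon/(1-1/n)$.

2) By the Berry--Esseen theorem, there is a radius $r$ with $r^2=n+\sqrt{2n}\,z_\epsilon+O(1)$ and $\Prob{\norm{\bX}>r}\le\epsilon$. Use Theorem~\ref{th:sphere} with $\sin\theta=(\sqrt{n\Delta}-1/n)/r$. Also send the length of the projection of $\bx$ on the codeword, to accuracy $1/n$. For $\norm{\bx}\le r$, the error is at most $r\sin\theta+1/n=\sqrt{n\Delta}$. Expanding $n\log(1/\sin\theta)$ gives the stated length.\hfill$\blacksquare$

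\section{Conclusion}
\label{sec:concl}

For Gaussian data at a fixed positive rate, polynomial time suffices to come within $o(\sqrt n)$ bits of the best possible identification system. The same is true for covering the sphere at a fixed acute angle, and for lossy compression of the memoryless sources considered here.

Three questions remain. The first is the degree of the polynomial: the routine $\Sample$ may list $2^{10K}$ words, where $K$ is a large multiple of $\log n$. The second is whether polynomial time allows an excess of $n^{1/2-c}$ bits for some constant $c>0$; we obtain this only in quasi-polynomial time. The third is channel coding. Our encoder announces where the fair bits of each symbol begin. A channel encoder does not see the noise and cannot do this, so our results make no claim about channel dispersion.

\appendices

\section{}
\label{app:switch}

\textit{Proof of Proposition~\ref{prop:switch}:} Let $\mathcal F_j$ be generated by the first $j$ rows of $A$ and the first $j$ bits of $U$. Let $\pi_j$ be the law of $W$ given $\mathcal F_j$, and let $O_j=1/\pi_j(W)-1$ be the odds against the true word. Thus $O_j$ is the prior mass of the wrong words that are still consistent, divided by the prior mass of $W$.

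Row $j$ is uniform outside the span of the earlier rows. A nonzero vector annihilated by the earlier rows is annihilated by row $j$ with a probability $q_j\le1/2$ that does not depend on the vector. Hence $O_j$ is nonincreasing, $O_m=0$, and
\begin{equation}
\E[O_j\mid\mathcal F_{j-1},W]\le O_{j-1}/2. \label{eq:odds}
\end{equation}
By Markov's inequality, $O_j\le\frac34O_{j-1}$ with conditional probability at least $1/3$. So the expected number of indices $j$ with $O_j\in((4/3)^{k-1},(4/3)^k]$ is at most $3$ for each $k\in\mathbb Z$. Put $\psi(x)=\min\{\sqrt x,1/x\}$ and $\psi(0)=0$. Summing two geometric series gives
\begin{equation}
\E\sum_{j=1}^m\psi(O_{j-1})\le C. \label{eq:psi}
\end{equation}

Let $\rho$ be the number of $j\in[1,m]$ with $O_{j-1}>1$. Then $e_j\triangleq\ind\{j\le\rho\}$ indicates the event $\pi_{j-1}(W)<1/2$. We bound the $j$-th term of the proposition by a constant times the $j$-th term of \eqref{eq:psi}. From now on, everything is conditional on $\mathcal F_{j-1}$.

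Write $\pi=\pi_{j-1}$, $u=\sum_w\pi(w)^2=\E\,\pi(W)$ and $\Theta=\min\{u,\sqrt{1-u}\}$. We claim that
\begin{equation}
\Theta\le2\,\E\,\psi(O_{j-1}). \label{eq:theta}
\end{equation}
Let $\pi^*$ be the largest atom of $\pi$. If $\pi^*\le1/2$, then $\psi(O_{j-1})\ge\pi(W)$, whose mean is $u$. If $\pi^*>1/2$, the largest atom alone contributes $\sqrt{\pi^*(1-\pi^*)}$ to the mean, and $1-u\le2(1-\pi^*)\le4\pi^*(1-\pi^*)$. This proves \eqref{eq:theta}.

Put $y=(1-2p_j)^2$. Then $(1-y)/2$ is the probability that row $j$ separates two independent draws from $\pi$. Therefore $\E[1-y]=2(1-u)(1-q_j)$, and so
\begin{equation}
\E\,y\le u,\qquad \E[1-y]\le2(1-u). \label{eq:y}
\end{equation}
Since $\sigma(p_j)\le2\min\{y,\sqrt{1-y}\}$, Jensen's inequality gives $\E\,\sigma(p_j)\le3\Theta$.

Let $f_j$ indicate that bit $j$ is loose. It depends only on row $j$, while $e_j$ depends only on $W$, so the two are independent. By \eqref{eq:y} and Markov's inequality,
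\[
\Prob{f_j=0}\le2u,\quad \Prob{e_j=1}\le2(1-u),\quad \Prob{f_j=1}\le4(1-u),\quad \Prob{e_j=0}\le2u.
\]
Hence $\Prob{e_j\ne f_j}\le12u(1-u)\le12\Theta$.

Next we show that $\E[\phi(3(\imath_j-f_j))\mid p_j]\le C\sigma(p_j)$. For a loose bit, this follows from $|\imath_j-1|\le C\sqrt y$. For a tight bit whose rarer value has probability $p$, the likelier value contributes at most $Cp^2$. The rarer value contributes at most $p\cdot p^{-1/(4\ln2)}\le\sqrt p\le\sigma(p_j)$.

Finally, $\phi(3x\pm3)\le C(1+\phi(3x))$ for all $x$, so
\[
\phi\big(3(\imath_j-e_j)\big)\le C\phi\big(3(\imath_j-f_j)\big)+C\,\ind\{e_j\ne f_j\}.
\]
The $j$-th term thus has conditional mean at most $C\Theta$. Together with \eqref{eq:theta} and \eqref{eq:psi}, this proves the proposition.\hfill$\blacksquare$

\section{}
\label{app:sample}

\textit{Proof of Proposition~\ref{prop:sample}:} If $a>m$, then $\zeta\ge1-2^{-2L}$ and we may take $\cE$ empty. So assume $a\le m$, which gives $a'\le m$. By \eqref{eq:mgf} and Markov's inequality,
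\[
P(\cT^c)\le2^{-2K}e^{K/2}\le2^{-L},\qquad
P\{w:\imath(w)<|F|-5K+2L\}\le2^{-5K+2L}e^{K}\le2^{-L}.
\]
For the second bound, we dropped the nonnegative information of the tight bits.

Let $\tilde P$ be $P$ conditioned on $\cT$, so that $P\le\tilde P\le2P$ on $\cT$. Couple $W\sim P$ and $\tilde W\sim\tilde P$, independently of $A$, so that they differ with probability at most $2^{-L}$. Put $a''=\max\{a,|F|-5K\}$. The event $\imath(\tilde W)<a''+2L$, with $\imath$ computed under $P$, has probability at most $\zeta+2\cdot2^{-L}$.

Either $a'=0$ or $a'=a''$. Apply \eqref{eq:lhl} to $\tilde P$ with $k=2L-1$. It shows that the fair bits of step 1 can be coupled with the first $a'$ bits of $A\tilde W$ so that they differ with probability at most $\zeta+3\cdot2^{-L}$. We generate the fair bits from $A$, these $a'$ bits and independent randomness. Then the coupling reveals nothing further about $\tilde W$. When the two strings agree, we may therefore let each bit drawn in step 3 be the corresponding bit of $A\tilde W$. Otherwise the routine continues independently.

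Three more things can go wrong.
\begin{itemize}
\item The routine may give up although the strings agree. The expected number of words supported on $F$ and annihilated by the first $a'$ rows is at most $1+2^{5K}$. So this has probability at most $2^{1-K}\le2^{-L}$.
\item The routine may stop with a word other than $\tilde W$. At the stopping time, that word has conditional probability at least $1-2^{-L}$ of being $\tilde W$. So this has probability at most $2^{-L}$.
\item The routine may stop after $j^*=\min\{m,\lceil\imath(\tilde W)+2L\rceil\}$ although $j^*\ge a'$. By \eqref{eq:odds} for $\tilde P$, the odds at $j^*$ have mean at most $2^{-2L}$. The routine stops once they are at most $2^{-L}$. So this has probability at most $2^{-L}$.
\end{itemize}

Let $\cE$ be the event that $W=\tilde W$, that $\imath(\tilde W)\ge a''+2L$, that the two strings agree, and that none of these three failures occurs. Then $\Prob{\cE^c}\le2\zeta+C2^{-L}$. On $\cE$ we have $j^*\ge a'$, and \eqref{eq:stop} follows.

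On $\cE$, the quantities $p_j$ and $\imath_j$ with $a'<j\le d$ are those of Proposition~\ref{prop:switch} for $\tilde W$. Take the index given there and move it to the nearest point $\rho$ of $[a',d]$. This does not change $\ind\{j\le\rho\}$ for $a'<j\le d$, so \eqref{eq:wordcost} follows.\hfill$\blacksquare$

\section{}
\label{app:merge}

\textit{Proof of Proposition~\ref{prop:merge}:} Any single bit has $\sigma\le1$ and $\E\,\phi(2\imath)\le C$. By convexity, the one-letter stream therefore has $\E\,\Phi\le Cb$. It is exact and has horizon $\lambda b$, so it is $0$-good for large $C_1$.

For the merge, we compare the new sampling rule with the \emph{forward process}, in which the children simply follow their own rules. In that process, $W_t\sim P_t$ given the past.

\emph{Step 1: the forward process is regular.} Let $I_t=-\log P_t(W_t)$, and put
\[
S_t=\sum_{i=1}^\ell\big(\Pi^i_{t-o_i}-\bar\Pi^i_{t-\bar o_i}\big).
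\]
Then $S_0=0$. Since $I_t=\sum_i(\Pi^i_{t-o_i}-\beta^i_{t-o_i})$, the definition \eqref{eq:h} gives
\begin{equation}
S_t+\lambda t\le I_t-h_t<S_t+\lambda t+1. \label{eq:track}
\end{equation}
Put $x=18\sqrt{KL}$. Let $\cR$ be the event that $\sigma(P_t)\le K$ and $|S_t-S_{t-1}|\le x$ for all $1\le t\le T$. We claim that
\begin{equation}
\Prob{\cR^c}\le2\ell\epsilon+3T2^{-L}. \label{eq:reg}
\end{equation}

Except with probability $2\ell\epsilon$, the events $\cG$ of \eqref{eq:good} hold for all children and all forecast copies. Fix $t$. Let $\sigma_i$ and $\Delta_i$ be the noisiness and the profile increment of child $i$ at its time $t-o_i$, each multiplied by the indicator of its event $\cG$. Define $\bar\Delta_i$ likewise for the forecast copies. The delay is uniform on $H$ values and independent of the stream, so \eqref{eq:good} gives
\[
\E\,\sigma_i+\E\,\phi(\Delta_i)\le C_1/\lambda\le K/(4\ell).
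\]
The $\sigma_i$ are independent and lie in $[0,1]$. Hence $\Pr\{\sum_i\sigma_i>K\}\le2^{-K}e^{K/4}\le2^{-L}$.

The variables $\Delta_i$ and $\bar\Delta_i$ are i.i.d. For $|z|\le1/12$, the power series of $\cosh$ shows that $\cosh(z\Delta)-1\le144z^2\phi(\Delta)$. Therefore
\[
\E\,e^{z(\Delta_i-\bar\Delta_i)}=\E\,e^{z\Delta_i}\,\E\,e^{-z\Delta_i}\le\big(\E\cosh(z\Delta_i)\big)^2\le e^{72z^2K/\ell}.
\]
With $z=\sqrt{L/K}/12$, we get $\Pr\{|\sum_i(\Delta_i-\bar\Delta_i)|>x\}\le2e^{L/2-3L/2}\le2\cdot2^{-L}$. A union bound over $t$ proves \eqref{eq:reg}.

\emph{Step 2: coupling.} Give both processes the same inputs, shared randomness and children's heads. We define decreasing events $\cG_t$ on which the two processes agree through word $t$. The event $\cG_0$ is certain. On $\cG_{t-1}\cap\{\sigma(P_t)\le K\}$, we couple word $t$ by Proposition~\ref{prop:sample}, and we let $\cG_t$ be the event that its $\cE$ also occurs. The proposition applies because $A_t$ is still a uniform hash given $P_t$, $a_t$ and the run so far. In all other cases, $\cG_t$ fails and the processes continue independently. Each process has its correct law given the inputs and the shared randomness.

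On $\cG_{t-1}$, relations \eqref{eq:stop}, \eqref{eq:as} and \eqref{eq:track} give
\begin{equation}
s_{t-1}\le S_{t-1}+\lambda(t-1)+2L+2, \label{eq:s}
\end{equation}
which is also true for $t=1$. If $\cR$ holds as well, then
\[
a_t=s_{t-1}+1+h_t\le I_t-\lambda+x+2L+3\le I_t-2L,
\]
because $\lambda-x\ge12L$. So the events
\[
\mathcal B_t=\cG_{t-1}\cap\big(\{\sigma(P_t)>K\}\cup\{I_t<a_t+2L\}\big)
\]
are contained in $\cR^c$. They are disjoint, since $\mathcal B_t\subseteq\cG_{t-1}\setminus\cG_t$. Proposition~\ref{prop:sample} gives $\Prob{\cG_{t-1}\setminus\cG_t}\le2\Prob{\mathcal B_t}+C2^{-L}$. For $\cG'=\cG_T\cap\cR$, we conclude that
\[
1-\Prob{\cG'}\le3\Prob{\cR^c}+CT2^{-L}\le6\ell\epsilon+CH2^{-L}.
\]

On $\cG'$, the bound \eqref{eq:s} for the last word gives $s_T\le T(\lambda+x)+2L+2\le2\lambda T=H'$. So the tail is not overwritten, and the two processes have the same output. The forward output is within average total variation distance $\ell\epsilon$ of the target law. This proves the first condition in \eqref{eq:good} with $\epsilon'=7\ell\epsilon+CH2^{-L}$.

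\emph{Step 3: the new cost.} We work on $\cG'$. Let $a_t'$, $d_t$, $\rho_t$, $p_{t,j}$ and $\imath_{t,j}$ be the quantities of Proposition~\ref{prop:sample} for word $t$. Extend $\imath_{t,j}$ to all integers $j$, by the value $1$ for $j\le a_t'$ and the value $0$ for $j>d_t$. The numbers $\beta'_\tau$ were chosen so that, for every $\tau\in\mathbb Z$,
\[
\Pi'_\tau=\sum_{t=1}^T\imath_{t,\tau+h_t}=\big|\{t:\tau\le\rho_t-h_t\}\big|+\xi_\tau,
\qquad
\xi_\tau\triangleq\sum_{t=1}^T\big(\imath_{t,\tau+h_t}-\ind\{\tau+h_t\le\rho_t\}\big).
\]
The time intervals $[a_t'-h_t,\,d_t-h_t]$ lie in $[s_{t-1}+1,s_t]$, so they are disjoint. Consequently the counting term drops by one at $T$ distinct times and is otherwise constant. Also, each $\xi_\tau$ has at most one nonzero summand. Convexity of $\phi$ now gives
\[
\sum_\tau\phi(\Pi'_\tau-\Pi'_{\tau-1})\le\frac T3\,\phi(3)+\frac23\sum_{t=1}^T\ \sum_{a_t'<j\le d_t}\phi\big(3(\imath_{t,j}-\ind\{j\le\rho_t\})\big).
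\]
The total noisiness of the new symbols is $\sum_t\sum_{a_t'<j\le d_t}\sigma(p_{t,j})$. Applying \eqref{eq:wordcost} to each word, we obtain
\[
\E[\ind_{\cG'}\,\Phi']\le CT=CH'/(2\lambda).
\]
The constant here comes from Proposition~\ref{prop:sample} and does not depend on $\ell$ or $C_1$. Taking $C_1$ at least this large proves the second condition in \eqref{eq:good}.\hfill$\blacksquare$

\end{document}
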